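# Optimal Retained Memory for In-Context TD Evaluation at Finite Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2026) showed that exact reproduction of the temporal-difference (TD) iterates of an $n$-state task requires $\Theta(nk)$ real registers, where $k$ is the Krylov dimension. We extend this memory law to finite accuracy $\epsilon$, with constants independent of the discount factor. Let $h$ be the effective horizon. For large state spaces, the optimal memory is $\Theta(n\min\{k,m\})$ with an explicit threshold $m$. At moderate accuracy, $m\asymp(h/\epsilon)^{2/3}\log^{1/3}n$, whereas a context with a shared linear decoder needs order $h/\epsilon$ tokens. The saving comes from a decoder that predicts later iterates from earlier ones by softmax attention. We prove a matching law for bits, which closes the factor $1/(1-\gamma)$ that Zhao et al. left open. Finally, we determine the optimal context dimension and bit memory for every number of states, up to logarithmic factors. In particular, $\widetilde O(\sqrt n+n/\epsilon)$ tokens suffice for every Markov chain, with only polylogarithmic dependence on the horizon.

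## 1 Introduction

A Transformer with fixed parameters can evaluate a policy by running TD updates on transitions placed in its context (Wang et al., 2025; Xie et al., 2026). Zhao et al. (2026) asked how much of that context must be kept in order to reproduce the first $L$ iterates. Their main theorem answers the exact version of the question. A linear decoder needs as many tokens as the Krylov dimension $k_L$. A continuous encoder must retain $\Theta(nk_L)$ real numbers, whatever the decoder.

Sampled tasks typically have full Krylov dimension, so useful compression must allow some error. Here less is known. Zhao et al. find the optimal error rate of linear decoders when the number of states is unrestricted. For arbitrary decoders they give a bit law for fixed discount $\gamma$ and sufficiently small error, and they leave its dependence on $\gamma$ open. Two questions remain.

**(Q1)** *Memory at finite accuracy:* How many registers or bits are needed to reproduce all iterates within $\epsilon$, and are linear decoders still optimal?

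**(Q2)** *Long horizons with few states:* How does the answer change when the horizon exceeds the number of states?

Write $h=\min\{L,\lceil1/(1-\gamma)\rceil\}$. We prove three results.

**1. Register complexity.** On tasks of Krylov dimension at most $k$, the optimal memory is $\Theta(n\min\{k,m\})$, with $m$ defined in (4). The upper bound always holds, and the lower bound holds if $n\ge m^5$ or $\epsilon\le1/h$. Nonlinear decoding, which saves only a constant factor at $\epsilon=0$, can save a polynomial factor at finite accuracy.

**2. Bit complexity.** Under the same condition we determine the optimal number of bits up to absolute constants. This includes the high-accuracy regime for all $n$ and $L$.

**3. All state-space sizes.** With no condition on $n$, we determine context dimension and bit memory up to logarithmic factors. The main step shows that the low-frequency part of every TD trajectory has small numerical rank. Neither reversibility nor mixing is assumed.

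**Table 1.** Worst-case cost of reproducing all iterates.

| Resource | Zhao et al. (2026) | This paper |
|---|---|---|
| Registers at Krylov dimension $k$ | $\Theta(nk)$ for $\epsilon=0$ | $\Theta(n\min\{k,m\})$ if $n\ge m^5$ or $\epsilon\le 1/h$ |
| Bits, small $\epsilon$ | $\Theta_\gamma(n\min\{n,L,\log\frac1\epsilon\}\log\frac1\epsilon)$ | $\Theta(n\min\{n,L,h\log\frac1\epsilon\}\log\frac1\epsilon)$ if $\epsilon\le1/h$ |
| Memory, $\epsilon\ge1$ | $O(nh/\epsilon)$ registers | $\Theta(n(h/\epsilon)^{2/3}\log^{1/3}n)$ registers or bits if $(h/\epsilon)^5\le n\le e^{h/\epsilon}$ |
| Tokens, $\epsilon\ge1$ | $\Theta(h/\epsilon)$ for unrestricted $n$, in the stationary norm | $\widetilde\Theta(\min\{h/\epsilon,\sqrt n+n/\epsilon\})$ for every $n$, in the sup norm |

## 2 Related Work

**In-Context TD and Its Compression.** Wang et al. (2025) and Xie et al. (2026) realize TD updates with linear and softmax attention, respectively. The closest work is Zhao et al. (2026). We use their three resource measures, and our lower bounds develop their ring and delay-chain instances. Their lower bound for exact continuous encoders is local in the model and does not apply at positive error.

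**Prediction and Metric Entropy.** Our predictor is the exponentiated-gradient rule of Kivinen and Warmuth (1997). Describing an object by the corrections that an online learner needs is a known technique; see Zhang (2002), Aaronson (2005), and Hardt and Rothblum (2010). The corresponding entropy bounds for convex hulls go back to Maurey and to Carl (1985). The new point is that a TD trajectory supplies its own dictionary, which can be decoded recursively at every time scale.

**Continuous Encoders and Widths.** Borsuk–Ulam lower bounds for continuous encoders are due to DeVore, Howard and Micchelli (1989). He and Yu (2026) apply them to attention states. Cohen et al. (2022) convert entropy bounds into continuous encoders in Hilbert space. We add a sparse correction to their argument to control the sup norm. Lemma B.3(b) is an explicit variant of known results on cubes inside random sign polytopes (Litvak et al., 2005).

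**Oscillation in Finite Markov Chains.** The number of states limits both the coherence of a single mode (Dmitriev and Dynkin, 1946) and the precision of a Markov clock (Aldous and Shepp, 1987). Our rank bound is in the same spirit but controls the whole trajectory. Its proof uses random hitting sets, as in Ullman and Yannakakis (1991), and a total-variance identity, as in Azar, Munos and Kappen (2013).

## 3 Preliminaries

**TD Evaluation.** A batch of transitions that visits all $n\ge2$ states gives a row-stochastic matrix $P$ and a reward vector $r$. Visitation-normalized batch TD(0), started at zero, has iterates

$$v_\ell=\sum_{j<\ell}(\gamma P)^jr,\qquad\text{and hence}\qquad v_{a+b}=v_a+\gamma^aP^av_b. \tag{1}$$

As in the memory bounds of Zhao et al., we work at the level of real-valued models. Let $\mathfrak M_n$ be the set of pairs $(P,r)$ with $\|r\|\le1$. The Krylov dimension of a model is $k_L=\dim\operatorname{span}\{P^jr:j<L\}$.

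**Notation.** The symbol $\|\cdot\|$ denotes the sup norm and its induced operator norm. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. Throughout, $\gamma\in[\frac12,1)$, $L\in\{1,2,\dots\}\cup\{\infty\}$, and

$$h=\min\{L,\lceil1/(1-\gamma)\rceil\},\qquad\lambda=\ln(en).$$

From $\frac14\le\gamma^{1/(1-\gamma)}\le e^{-1}$ and $h\le\frac{3}{2(1-\gamma)}$ we get

$$\gamma^{h-1}\ge\tfrac14,\qquad\gamma\ge8^{-1/h},\qquad\gamma^h\le e^{-1}\ \text{ if }L>h. \tag{2}$$

## 4 Context and Memory Complexity at Finite Accuracy

The parameters $n,L,\gamma,\epsilon$ are public. A *code with error $\epsilon$* consists of an encoder of $(P,r)$ and an arbitrary decoder that recovers every $v_\ell$, $\ell\le L$, within $\epsilon$.

**Definition 4.1 (Retained memory and context dimension).**

- $M_k^*$ is the least $M$ such that $\{(P,r)\in\mathfrak M_n:k_L\le k\}$ has a code with error $\epsilon$ whose encoder maps continuously into $\mathbb R^M$.
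- $B^*$ is the least value of $\log_2(\text{number of codewords})$ over codes for $\mathfrak M_n$ with error $\epsilon$.
- $D^*$ is the least $D$ such that, for each model in $\mathfrak M_n$, all iterates lie within $\epsilon$ of one subspace of dimension at most $D$.

The quantity $D^*$ is the number of tokens in a context with a shared linear decoder. The subspace is the column space of that decoder.

### 4.1 Predictive Construction: Encoder and Decoder

**Stage 1: iterates to orbits.** Apply (1) along the binary expansion of $\ell$, starting from the leading digit. This writes $v_\ell$ as a sum of terms $\gamma^{iw}(P^w)^iv_w$, with at most one term for each power of two $w$. It therefore suffices to encode *orbits* $y_i=Q^ig$, where $Q$ is stochastic and $\|g\|\le1$.

**Stage 2: doubling an orbit.** Suppose the decoder holds approximations $z_0,\dots,z_{T-1}\in[-1,1]^n$ of the first $T$ vectors. Fix a state $s$, and let $p$ be row $s$ of $Q^T$. Then $y_{T+i}(s)=\langle p,y_i\rangle$, with the same probability vector $p$ for every $i$. The decoder does not know $p$. For $i=0,\dots,T-1$ it computes

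$$\pi_i=\operatorname{softmax}\Big(\sum_{j<i}c_jz_j\Big),\qquad z_{T+i}(s)=\langle\pi_i,z_i\rangle+c_i. \tag{3}$$

The encoder supplies the correction $c_i$, which is $\langle p-\pi_i,z_i\rangle$ rounded toward zero on a grid. The prediction in (3) is one softmax attention head over the states. Its query is the list of past corrections, its keys are the decoded histories, and its values are the entries of $z_i$. We show that $\sum_ic_i^2\le2\ln n$ for every $T$, so few corrections are nonzero.

The resulting cost is described by

$$\kappa=\min\Big\{\frac h\epsilon,\ \Big(\frac h\epsilon\Big)^{2/3}\lambda^{1/3}\Big\},\qquad t=\ln\Big(1+\frac\kappa h\Big),\qquad m=\min\{L,ht\}. \tag{4}$$

**Theorem 4.2 (Retained memory at finite accuracy).** Let $0<\epsilon\le h/8$ and $1\le k\le n$.

**(a) Construction.** For every $n$, we have $M_k^*\lesssim n\min\{k,m\}$ and $B^*\lesssim nm(1+t)$.

**(b) Registers.** If $n\ge m^5$ or $\epsilon\le1/h$, then $M_k^*\asymp n\min\{k,m\}$.

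**(c) Bits.** If $n\ge m^5$ or $\epsilon\le1/h$, then $B^*\asymp n\min\{n,m\}(1+t)$.

Part (b) shows that the exact order $nk$ persists until $k$ reaches $m$ and then saturates. As $\epsilon\to0$ we have $m\to L$, which recovers the order in the main theorem of Zhao et al.

If $\epsilon\le1/h$, then $\epsilon^{-1/3}\le\kappa/h\le\epsilon^{-1}$, so $t\asymp\ln(1/\epsilon)$. Part (c) then gives

$$B^*\asymp n\min\{n,L,h\ln(1/\epsilon)\}\ln(1/\epsilon)$$

for all $n$ and $L$. This settles the factor $1/(1-\gamma)$ left open in their Appendix C.2.

If $\epsilon\ge1$ and $(h/\epsilon)^5\le n\le e^{h/\epsilon}$, then

$$M_n^*\asymp B^*\asymp n\,(h/\epsilon)^{2/3}(\ln n)^{1/3}.$$

In the same range a linear decoder needs order $h/\epsilon$ tokens, by Theorem 4.3 below. Storing these tokens at width $n$ takes order $nh/\epsilon$ registers.

The exponent $2/3$ comes from balancing two costs. At time scale $w$, direct storage takes $h/w$ numbers per state, while prediction takes about $\lambda w^2/\epsilon^2$ corrections. The smaller of the two is largest when they are equal. Appendices A and B give the proof.

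### 4.2 Approximation with Few States

A chain with few states cannot keep accurate time over a long horizon. To use this, we split the reward with a low-pass filter at time scale $w$. Appendix C shows that the filtered trajectory has numerical rank $\widetilde O(\sqrt n+n/w)$. The remainder has amplitude $\widetilde O(w)$, so it can be discarded or encoded by (3). Put

$$\psi_\alpha=\min\big\{n,\ h,\ (h/\epsilon)^\alpha,\ \sqrt n+(n/\epsilon)^\alpha\big\},\qquad\Lambda=\ln\big(nh(2+1/\epsilon)\big).$$

**Theorem 4.3 (All state-space sizes).** There is an absolute constant $C$ such that the following hold for all $n\ge2$ and $0<\epsilon\le h/8$.

**(a) Context dimension.** $\psi_1\lesssim D^*\lesssim\psi_1\Lambda^C$.

**(b) Retained memory.** $n\psi_{2/3}\lesssim B^*\lesssim n\psi_{2/3}\Lambda^C$, and $M_n^*\gtrsim n\psi_{2/3}$.

For example, at error $\sqrt n$ every task has a context of $\widetilde O(\sqrt n)$ tokens, even though its values may be of order $h\gg n$. At that error and for $h\ge n$, the optimal memory is $\widetilde\Theta(n^{3/2})$ bits. The lower bounds are proved in Appendix B and the upper bounds in Appendix C.

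## 5 Conclusion

At finite accuracy, Krylov dimension governs retained memory only up to an explicit threshold. Beyond it, softmax prediction can be polynomially more compact than a densely stored linear context. For long horizons, the number of states imposes a second limit on both tokens and bits. It remains open whether continuous encoders attain this second limit, and whether pretraining can learn the predictive code.

## References

- S. Aaronson. Limitations of quantum advice and one-way communication. *Theory of Computing*, 2005.
- D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models*, 1987.
- N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
- M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
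- B. Carl. Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. *Ann. Inst. Fourier*, 1985.
- A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Found. Comput. Math.*, 2022. arXiv:2009.09907.
- R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.
- N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1946.
- M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- J. He and D. Yu. Append-observational geometry and nonlinear widths of softmax attention states. arXiv:2611.38381, 2026.
- J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.
- A. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, 2005.
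- J. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM J. Comput.*, 1991.
- J. Wang, E. Blaser, H. Daneshmand and S. Zhang. Transformers can learn temporal difference methods for in-context reinforcement learning. *ICLR*, 2025.
- Z. Xie, X. Liu, C. Chen, S. D. Liu, R. Chandra and S. Zhang. Beyond linear attention: Softmax Transformers implement in-context reinforcement learning. arXiv:2605.07333, 2026.
- T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.
- Y. Zhao, Y. Mo, Z. Wang, B. Tang, C. Xu and F. Kong. Provable Transformer context compression for in-context reinforcement learning. arXiv:2610.20004, 2026.

## Appendix A. The Predictive Code and Memory Upper Bounds

Register costs and bit costs both add when codes are concatenated.

### A.1 Two Tools

**Lemma A.1 (Total correction).** Let $p$ be a probability vector, let $z_i\in[-1,1]^n$, and define $\pi_i$ by (3). If each $c_i$ lies between $0$ and $\langle p-\pi_i,z_i\rangle$, then $\sum_ic_i^2\le2\ln n$.

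*Proof.* By Hoeffding's lemma,

$$\begin{aligned}\mathrm{KL}(p\|\pi_{i+1})-\mathrm{KL}(p\|\pi_i)&=-c_i\langle p,z_i\rangle+\ln\sum_s\pi_i(s)e^{c_iz_i(s)}\\&\le-c_i\langle p-\pi_i,z_i\rangle+c_i^2/2\le-c_i^2/2.\end{aligned}$$

Sum over $i$ and use $\mathrm{KL}(p\|\pi_0)\le\ln n$. ∎

**Lemma A.2 (From bits to registers).** Suppose $X\subseteq\mathbb R^N$ is covered by $2^B$ sup-norm balls of radius $\eta$. For every $\delta>0$, the set $X$ has a code with sup-norm error $\delta$ whose encoder is continuous and uses $O(B+N\eta^2/\delta^2)$ registers.

*Proof.* The first step is that of Cohen et al. (2022). By the Johnson–Lindenstrauss lemma, the centers can be mapped into dimension $O(B)$ so that each Euclidean distance is multiplied by a factor in $[\frac12,1]$. By Kirszbraun's theorem, this map and its inverse extend to the whole Euclidean spaces as a $1$-Lipschitz map $a$ and a $2$-Lipschitz map $b$. Comparing $x\in X$ with its center gives

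$$\|x-b(a(x))\|_2\le3\eta\sqrt N.$$

Apply $u\mapsto\operatorname{sgn}(u)(|u|-\delta)_+$ to each entry of $x-b(a(x))$, and call the result $z$. The vector $z$ depends continuously on $x$ and has at most $q=\lfloor9N\eta^2/\delta^2\rfloor$ nonzero entries.

Store $a(x)$ and the $2q$ numbers $\sum_iz_i\,i^j$, $0\le j<2q$. These numbers determine $z$, because any $2q$ or fewer columns of this Vandermonde matrix are independent. The decoder returns $b(a(x))+z$, which is within $\delta$ of $x$. ∎

### A.2 Encoding an Orbit

**Lemma A.3 (Orbit code).** Let $d\ge1$ and $\delta>0$ be real, and put $K=\lambda/\delta^2$. The orbits $(Q^ig)_{0\le i\le d-1}$, with $Q$ stochastic and $\|g\|\le1$, can be encoded with error $\delta$ using

$$O\big(n\min\{d\ln(2+K/d),\ K\ln^6(2+d/K)\}\big)\ \text{bits},$$

or continuously using

$$O\big(n\min\{d,\ \sqrt{dK}\,\ln^6(2+d/K)\}\big)\ \text{registers}.$$

If $\delta\ge1$, nothing needs to be stored.

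*Proof.* If $\delta\ge1$, output zero. Otherwise $K>1$. Put $T_*=\min\{d,K\}$. For each power of two $T\le d$, set

$$j_T=|\log_2(T/T_*)|,\qquad\delta_T=\frac{\delta}{5(1+j_T)^2},\qquad K_T=\lfloor2\lambda/\delta_T^2\rfloor\asymp K(1+j_T)^4.$$

Let $z_0$ be $g$ rounded toward zero on $\delta_1\mathbb Z$. For $T=1,2,4,\dots$, run (3) for every state with the grid $\delta_T\mathbb Z$.

*Error.* Each new entry lies between $\langle\pi_i,z_i\rangle$ and $\langle p,z_i\rangle$, so it stays in $[-1,1]$. It is also within $\delta_T$ of $\langle p,z_i\rangle$. Hence

$$\|z_{T+i}-Q^{T+i}g\|\le\delta_T+\|z_i-Q^ig\|.$$

The total error is at most $\delta_1+\sum_T\delta_T\le\frac\delta5(1+\pi^2/3)\le\delta$.

*Bits.* For one state and one level, the corrections divided by $\delta_T$ form a vector in $\mathbb Z^T$. Its $\ell_1$ norm is at most its squared $\ell_2$ norm, which is at most $K_T$ by Lemma A.1. Splitting into positive and negative parts shows that there are at most $\binom{2T+K_T}{K_T}$ such vectors. The count for $T=1$ also bounds the number of choices for each entry of $z_0$.

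We use $\ln\binom{a+b}{a}\le a\ln(e(1+b/a))$. With $a=2T$, the levels $T\le T_*$ cost, per state, at most a constant times

$$\sum_{T\le T_*}T\big(\ln(2+K/T_*)+j_T\big)\lesssim T_*\ln(2+K/T_*).$$

Levels $T>T_*$ occur only if $K<d$. With $a=K_T$, they cost at most a constant times

$$\sum_{K<T\le d}K(1+j_T)^5\lesssim K\ln^6(2+d/K).$$

This proves the first bit bound for $K\ge d$ and the second for $K<d$. In each range the proved bound is at most a constant times the other one.

*Registers.* Storing the orbit uses at most $nd$ registers, which suffices if $K\ge d$. If $K<d$, apply Lemma A.2 with $N\le nd$ and $\eta=\delta(K/d)^{1/4}$. Then $\lambda/\eta^2=\sqrt{dK}$ and $N\eta^2/\delta^2\le n\sqrt{dK}$, so the bit bound at error $\eta$ gives the claim. ∎

### A.3 Encoding a Trajectory

**Lemma A.4 (One horizon).** For every $\epsilon>0$, the iterates $(v_\ell)_{\ell\le h}$ can be encoded with error $\epsilon$ using $O(nh\ln(1+\kappa/h))$ bits, or continuously using $O(n\min\{h,\kappa\})$ registers. If $\epsilon\ge h$, nothing needs to be stored.

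*Proof.* The last claim follows from $\|v_\ell\|\le\ell$. Let $\kappa_1=h/\epsilon$ and $\kappa_2=(\lambda h^2/\epsilon^2)^{1/3}$. We prove the bounds with each of these in place of $\kappa$.

For $\kappa_1$, use sample-and-hold with spacing $w=\max\{1,\lfloor\epsilon/2\rfloor\}$. Its error is at most $w-1\le\epsilon/2$, and it uses at most $nh/w$ registers. For bits, round the samples to the nearest point of $\epsilon\mathbb Z$. Given the preceding rounded sample, each entry has at most $3+2w/\epsilon$ possible values. The total is $O(nh\ln(1+1/\epsilon))$ bits.

For $\kappa_2$, use Stage 1. Put

$$d_*=\min\{h,\kappa_2\},\qquad w_*=h/d_*.$$

For each power of two $w=xw_*\le h$, encode the vectors $(P^w)^iv_w$, $i\le h/w-1$, with error $c\epsilon\min\{x,1/x\}^{1/4}$. For a small absolute $c$, these errors sum to at most $\epsilon$. We apply Lemma A.3 with $Q=P^w$, $g=v_w/w$ and $d=d_*/x$.

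Scales with $x<1$ occur only if $d_*=\kappa_2$. They have $K\asymp d_*x^{3/2}$. Each therefore costs $O(nd_*x^{1/4}\ln^6(2+1/x))$ bits or registers, and together they cost $O(nd_*)$.

Scales with $x\ge1$ have $K/d\asymp(\kappa_2/d_*)^3x^{7/2}$. Each costs $O(nd_*/x)$ registers or

$$O\big(n(d_*/x)(\ln(2+\kappa_2/d_*)+\ln x)\big)\ \text{bits}.$$

The sums are $O(nd_*)$ and $O(nd_*\ln(2+\kappa_2/d_*))$. Finally, $d_*\ln(2+\kappa_2/d_*)\asymp h\ln(1+\kappa_2/h)$. ∎

*Proof of the upper bounds in Theorem 4.2.* Split the depths into blocks of length $h$, indexed by $0\le b<\lceil L/h\rceil$. By (1), the increments within block $b$ are $\gamma^{bh}$ times those of the model $(P,P^{bh}r)$. Encode this model by Lemma A.4 with error $\epsilon_b=\epsilon e^{b/2}/3$. By (2), the total error is at most $\sum_be^{-b}\epsilon_b<\epsilon$. Only finitely many blocks have $\epsilon_b<h$.

The value of $\kappa/h$ at error $\epsilon_b$ is at most $y_b=3e^{-b/3}\kappa/h$. The number of registers is therefore at most a constant times

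$$nh\sum_b\min\{1,y_b\}\lesssim nh\min\{L/h,\ t\}=nm.$$

Since $\ln(1+y_b)\lesssim\min\{1,y_b\}(1+t)$, the number of bits is $O(nm(1+t))$.

If $k_L\le k$, we may instead store $P^jr$ for $j<\min\{2k,L\}$. When $L>2k$, the Krylov space has saturated, so this sequence satisfies a monic linear recurrence of order at most $k$. The difference of two such sequences satisfies one of order at most $2k$. The stored vectors thus determine the trajectory, and $M_k^*\le2nk$. This proves (a) and the upper bound in (b).

We may also store the model. Two models satisfy

$$\|v_\ell-v'_\ell\|\le h\|r-r'\|+h^2\|P-P'\|.$$

The probability simplex has an $\ell_1$ net of radius $\eta$ with at most $(1+2/\eta)^n$ points. Quantizing $r$ and the rows of $P$ gives

$$B^*\lesssim n^2\ln(h^2/\epsilon). \tag{5}$$

If $\epsilon\le1/h$, then $\ln(h^2/\epsilon)\le3\ln(1/\epsilon)\le9t$. If $n\ge m^5$, then $\min\{n,m\}=m$. In both cases the upper bound in (c) follows. ∎

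## Appendix B. Lower Bounds: Registers, Bits and Tokens

First take $P=I$, so that $k_L\le1$. By (2), the possible values of $v_h$ contain the cube $[-h/4,h/4]^n$. If a continuous encoder has fewer than $n$ outputs, the Borsuk–Ulam theorem gives two antipodal points on the boundary of this cube with the same code. This is impossible for $\epsilon\le h/8$. Together with a comparison of volumes, we obtain

$$M_k^*\ge n,\qquad B^*\ge n\log_2\frac{h}{4\epsilon}\gtrsim n(1+t),\qquad D^*\ge1. \tag{6}$$

### B.1 Storing Patterns on Rings

Fix $C_0=10^7$. For integers $d\ge1$ and $1\le w\le h$, put $\nu=\min\{w,C_0d\}$.

**Lemma B.1 (Ring clock).** There are a chain on $d\nu$ states, entry states $(o_a)_{a\in\mathbb Z_d}$, and a linear map $\mathcal L$ with $\|\mathcal L\|\le16\gamma^{-(d-1)w}/w$ that have the following property. For each $\sigma\in[-1,1]^{\mathbb Z_d}$, there is a reward $r_\sigma$ with $\|r_\sigma\|\le1$ and

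$$\mathcal L\big((v_\ell(o_a))_{\ell\le dw}\big)=(\sigma_{a+i})_{i\in\mathbb Z_d}\qquad\text{for all }a.$$

Moreover, one nonzero polynomial of degree less than $2C_0d$, evaluated at the transition matrix, annihilates every $r_\sigma$.

*Proof.* Let $N=d\nu$. The chain lives on $\mathbb Z_N$. It moves forward with probability $\nu/w$ and otherwise stays in place. Cell $i$ is $\{i\nu,\dots,(i+1)\nu-1\}$, and $o_a=a\nu$.

Put $\beta=\min\{N,C_0d\}$, and let $\xi\in(-N/2,N/2]$ be an integer with the Fejér distribution

$$\Pr(\xi=x)=\frac1{N\beta}\Big|\sum_{j=0}^{\beta-1}e^{2\pi\mathrm ijx/N}\Big|^2.$$

For $x\ne0$ this is at most $N/(4\beta x^2)$, so $\Pr(|\xi|\ge y)\le N/(\beta y)$ for $y>0$. If $\beta=N$, then $\xi=0$.

Define $r_\sigma(x)=\mathbb E\,\sigma_{\operatorname{cell}(x+\xi)}$. All these rewards lie in the span of the characters with frequencies $|j|<\beta$. Those characters are eigenvectors of the transition matrix, which proves the last claim.

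Let $Z_\ell\sim\operatorname{Bin}(\ell,\nu/w)$. For $0\le j<d$,

$$\gamma^{-jw}(v_{(j+1)w}-v_{jw})(o_a)=\sum_iG_{ji}\,\sigma_{a+i},\qquad G_{ji}=\sum_{u=0}^{w-1}\gamma^u\Pr(\xi+Z_{jw+u}\in\text{cell }i).$$

Each row of $G$ sums to at least $w/4$, by (2). We claim that its off-diagonal entries sum to at most $w/16$.

If $w\le C_0$, then $\nu=w$ and $\xi=0$, so $G$ is diagonal. Suppose $w>C_0$. The tail bound above and Chebyshev's inequality give, for $\ell<dw$,

$$\Pr\Big(|\xi|\ge\frac\nu{200}\Big)\le\frac{200}{C_0},\qquad\Pr\Big(\Big|Z_\ell-\frac{\ell\nu}w\Big|\ge\frac\nu{200}\Big)\le\frac{4\cdot10^4}{C_0}.$$

The first probability is zero if $\beta=N$, and the second is zero if $\nu=w$. Outside these events, $\xi+Z_{jw+u}$ lies in cell $j$ whenever $w/100\le u\le99w/100$. The off-diagonal sum is therefore at most $w/50+2+w/200\le w/16$.

Diagonal dominance gives $\|G^{-1}\|\le8/w$. Let $\mathcal L$ form the rescaled block differences and apply $G^{-1}$. ∎

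**Lemma B.2 (A cube of trajectories).** Suppose $dw<L$. Let $\Sigma\subset[-1,1]^d$ satisfy $|\Sigma|d\nu\le n/2$, and suppose the convex hull of the cyclic shifts of its elements contains $[-\rho,\rho]^d$. If

$$z:=\frac{\rho\,w}{16\cdot8^{dw/h}\,\epsilon}\ge2,$$

then $B^*\ge\frac{nd}2\log_2z$, and $M_k^*\ge nd/2$ for $k\ge\min\{n,2C_0d\}$.

*Proof.* Use one ring for each $\sigma\in\Sigma$. The remaining $n'\ge n/2$ states are *sources*. A source $s$ has zero reward and moves to an entry state drawn from a distribution $p_s$. Thus

$$v_{\ell+1}(s)=\gamma\sum_op_s(o)v_\ell(o).$$

Represent each vertex of $[-\rho,\rho]^d$ as a convex combination of shifted patterns, and extend the coefficients to the cube by multi-affine interpolation. Use this to choose $p_s$ separately for each source. We obtain a continuous family of models indexed by $x\in[-\rho,\rho]^{n'd}$.

Applying $\gamma^{-1}\mathcal L$ to $(v_{\ell+1}(s))_{\ell\le dw}$ at every source recovers $x$. By (2), this map has norm at most $16\cdot8^{dw/h}/w$. A code with error $\epsilon$ therefore recovers $x$ within $\rho/z\le\rho/2$. Comparing volumes gives the bit bound. Borsuk–Ulam on the boundary of the cube shows that a continuous encoder needs at least $n'd$ registers.

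It remains to bound the Krylov dimension. If $f$ is the polynomial of Lemma B.1, then $f(P)r$ is supported on the sources. No transition enters a source, so $Pf(P)r=0$. Hence $k_L\le\min\{n,2C_0d\}$. ∎

**Lemma B.3 (Two pattern sets).**

**(a)** For an odd prime $d$, there is $\sigma\in[-1,1]^d$ such that all singular values of $S=(\sigma_{a+i})_{a,i\in\mathbb Z_d}$ equal $\sqrt d/2$. The convex hull of the shifts of $\pm\sigma$ contains $[-\rho,\rho]^d$ with $\rho=1/(2\sqrt d)$.

**(b)** For $d=bq$, there is $\Sigma\subseteq\{\pm1\}^d$ with $|\Sigma|\le8q^22^b$ whose convex hull contains $[-\rho,\rho]^d$ with $\rho=1/\sqrt{3q}$.

*Proof.* (a) Take $\sigma=(\chi+d^{-1/2}\mathbf 1)/2$, where $\chi$ is the Legendre symbol. Quadratic Gauss sums have modulus $\sqrt d$, so every unnormalized Fourier coefficient of $\sigma$ has modulus $\sqrt d/2$. Consequently

$$\|S^{-1}x\|_1\le\sqrt d\,\|S^{-1}x\|_2\le2\sqrt d\,\|x\|,$$

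which gives the inclusion.

(b) There is a multiset $\Omega\subseteq\{\pm1\}^q$ of size at most $8q^2$ whose uniform distribution has four-wise independent unbiased coordinates (Alon, Babai and Itai, 1986). For $\omega$ uniform in $\Omega$, the variable $\langle\omega,y\rangle$ has second moment $\|y\|_2^2$ and fourth moment at most $3\|y\|_2^4$. Hölder's inequality gives $\mathbb E|\langle\omega,y\rangle|\ge\|y\|_2/\sqrt3$.

Let $\Sigma=\{u\otimes\omega:u\in\{\pm1\}^b,\ \omega\in\Omega\}$. For $y=(y_1,\dots,y_b)\in(\mathbb R^q)^b$,

$$\max_{\sigma\in\Sigma}\langle\sigma,y\rangle\ge\mathbb E\sum_j|\langle\omega,y_j\rangle|\ge\frac{\|y\|_1}{\sqrt{3q}}.$$

The right side is the support function of the cube. ∎

### B.2 Proofs of the Lower Bounds

*Proof for Theorem 4.2.* For the bit bound take $k=n$. Put $\mu=\min\{k,m\}$, and let $c$ be a sufficiently small absolute constant. If $c\mu<3$, then (6) suffices.

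Otherwise we choose an integer $d\in[c\mu/4,c\mu]$ and apply Lemma B.2 with $z\ge2e^{t/8}$. This gives both lower bounds, since $2C_0d\le k$. For any such $d$ we have $d\le cht$, and so

$$\frac\kappa d\ge\frac{e^t-1}{ct}\ge\frac{e^{t/2}}c,\qquad8^{d/h}\le e^{t/8}. \tag{7}$$

*Case $\epsilon\le1/h$.* By Bertrand's postulate there is an odd prime $d\in[c\mu/2,c\mu]$. Use $w=1$ and Lemma B.3(a). Then $d<L$, and the two rings have $2d\le n/2$ states. Since $\epsilon^{-2}\ge h/\epsilon\ge\kappa$, (7) gives

$$z\ge\frac{e^{-t/8}}{32\,\epsilon\sqrt d}\ge\frac{e^{t/8}}{32\sqrt c}\ge2e^{t/8}.$$

*Case $n\ge m^5$.* Put

$$d_0=\lfloor c\mu\rfloor,\quad b=\min\{d_0,\lceil\tfrac15\log_2n\rceil\},\quad q=\lfloor d_0/b\rfloor,\quad d=bq,\quad w=\max\{1,\lfloor h/(2d)\rfloor\}.$$

Use Lemma B.3(b). The rings have at most $8C_02^bd^4\le16C_0c^4n\le n/2$ states. Also

$$dw\le\max\{d,h/2\}<L,\qquad w\ge\frac h{4d},\qquad\rho\gtrsim\min\{1,\sqrt{\lambda/d}\}.$$

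With implied constants independent of $c$, (7) gives

$$z\gtrsim e^{-t/8}\frac{h}{d\epsilon}\min\{1,\sqrt{\lambda/d}\}\ge e^{-t/8}\min\{\kappa/d,(\kappa/d)^{3/2}\}\ge\frac{e^{3t/8}}c.$$

Hence $z\ge2e^{t/8}$ for small $c$. ∎

*Proof for Theorem 4.3.* Let $\alpha\in\{1,\frac23\}$, and let $c$ be a small absolute constant. By (6) we may assume $c\psi_\alpha\ge3$. Choose an odd prime $d\in[c\psi_\alpha/2,c\psi_\alpha]$, and put $w=\lceil200\epsilon d^{1/\alpha-1}\rceil$. Then

$$dw\le d+200\epsilon d^{1/\alpha}\le201ch\le h/2.$$

Either $d\le2c\sqrt n$, in which case $d\nu\le4C_0c^2n$, or $d\le2c(n/\epsilon)^\alpha$, in which case $d\nu\le dw\le401cn$. In both cases $2d\nu\le n/2$.

For $\alpha=\frac23$, Lemmas B.2 and B.3(a) apply with $z\ge200/(32\sqrt8)>2$. This proves the bounds on $B^*$ and $M_n^*$.

For $\alpha=1$, take one ring with the pattern of Lemma B.3(a), and add absorbing states to reach $n$ states. Approximate its iterates within $\epsilon$ in a subspace of dimension $D^*$, and apply $\mathcal L$ at each entry state. This gives a $d\times d$ matrix of rank at most $D^*$. Its entries are within $16\sqrt8\,\epsilon/w<\frac14$ of those of $S$. By the Eckart–Young theorem, $(d-D^*)d/4\le d^2/16$. Hence $D^*\ge3d/4$. ∎

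## Appendix C. Few States: Numerical Rank and Upper Bounds

For real $w\ge1$, let $R_w=(I+w(I-P))^{-1}$. Equivalently, $R_w=\mathbb E\,P^\zeta$, where $\zeta$ is geometric on $\{0,1,\dots\}$ with mean $w$. Thus $R_w$ is stochastic and commutes with $P$, and

$$w(I-P)R_w=I-R_w,\qquad\|(I-P)R_w\|\le2/w. \tag{8}$$

### C.1 One Frequency Band

**Lemma C.1.** Let $T=\lceil w\sqrt n\rceil$, $U=P^T(R_w-I)R_w$ and $\eta=2^{-9}$. Let $\mathcal G$ be a finite nonempty set of vectors of norm at most one. For every integer $J\ge1$, there is a subspace $E$ such that $\operatorname{dist}(U^Jg,E)\le\eta^J$ for all $g\in\mathcal G$, and

$$\dim E\lesssim J(\sqrt n+n/w)\ln^2(en|\mathcal G|).$$

*Proof.* It suffices to treat $J=1$. Indeed, suppose $U^jg\in E_j+\eta^jg'$ with $\|g'\|\le1$ for each $g$. Apply the case $J=1$ to the vectors $g'$, obtaining $E'$, and set $E_{j+1}=UE_j+E'$.

Write $R=R_w$, $\eta_1=\eta/12$ and $a=\eta_1^2\min\{w,\sqrt n\}$.

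*Step 1: a small hitting set.* Include each state in a set $\mathcal H$ independently with probability $p=\min\{1,\ln(4n/\eta_1)/a\}$. Let $\tau\ge0$ be the hitting time of $\mathcal H$ for the chain $(X_u)$. Call a path *bad* if it visits more than $a$ distinct states before time $\tau$.

Any fixed path is bad with probability at most $(1-p)^a\le\eta_1/(4n)$ over the choice of $\mathcal H$. Two applications of Markov's inequality therefore give a set with

$$\sum_x\Pr_x(\text{bad})\le\eta_1,\qquad|\mathcal H|\le2pn\lesssim(\sqrt n+n/w)\ln(en).$$

Fix this set.

*Step 2: a low-rank splitting.* Take $\zeta$ independent of the chain, and put $\theta=\min\{\tau,\zeta\}$. The strong Markov property and the memorylessness of $\zeta$ give $R-I=F+N$, where

$$Ff(x)=\mathbb E_x\big[(Rf-f)(X_\tau);\ \tau\le\zeta\big],\qquad Nf(x)=\mathbb E_x\big[f(X_\theta)-f(X_0)\big].$$

Here $\operatorname{rank}F\le|\mathcal H|$ and $\|N\|\le2$.

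*Step 3: bounding the remainder by a variance.* Let $\|f\|\le1$, and define $V(f)=P(f^2)-(Pf)^2$ entrywise. Put $\Delta_u=f(X_{u+1})-Pf(X_u)$.

Erase the loops from $X_0,\dots,X_\theta$. On a path that is not bad, this writes $f(X_\theta)-f(X_0)$ as a sum of at most $a$ of the terms

$$f(X_{u+1})-f(X_u)=(P-I)f(X_u)+\Delta_u,\qquad u<\zeta.$$

By Cauchy–Schwarz, the sum has absolute value at most $a\|(P-I)f\|+(a\sum_{u<\zeta}\Delta_u^2)^{1/2}$. Since $\Pr(\zeta>u)=w\Pr(\zeta=u)$, we have $\mathbb E_x\sum_{u<\zeta}\Delta_u^2=w\,RV(f)(x)$. Hence, entrywise,

$$|Nf|\le2\eta_1+a\|(P-I)f\|+\sqrt{aw\,RV(f)}. \tag{9}$$

*Step 4: averaging over time.* Fix $g\in\mathcal G$ and put $f_s=P^sRg$. For every $0\le s\le T$,

$$Ug=P^{T-s}Ff_s+P^{T-s}Nf_s.$$

The variances telescope:

$$\sum_{s=0}^TP^{T-s}V(f_s)=P^{T+1}(f_0^2)-f_{T+1}^2\le\mathbf 1.$$

By (8), (9) and Jensen's inequality, every entry satisfies

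$$\frac1{T+1}\sum_{s=0}^T|P^{T-s}Nf_s|\le2\eta_1+\frac{2a}w+\sqrt{\frac{aw}T}\le\frac\eta2.$$

Draw $s_1,\dots,s_q$ independently and uniformly from $\{0,\dots,T\}$. The entries of $P^{T-s}Nf_s$ lie in $[-2,2]$. By Hoeffding's inequality and a union bound, some choice with $q\lesssim\ln(en|\mathcal G|)$ satisfies

$$\Big\|\frac1q\sum_iP^{T-s_i}Nf_{s_i}\Big\|\le\eta\qquad\text{for all }g\in\mathcal G.$$

Take $E=\sum_i\operatorname{range}(P^{T-s_i}F)$, whose dimension is at most $q|\mathcal H|$. ∎

### C.2 All Low Frequencies

**Lemma C.2.** Let $w_0\ge1$, let $J,L'\ge1$ be integers, and put $i_*=\lceil\log_2L'\rceil$. The vectors $P^\ell R_{w_0}^Jr$, $0\le\ell\le L'$, lie within $(i_*+2)2^{-J}$ of a subspace of dimension

$$O\big(J^2(\sqrt n+n/w_0)\ln^3(enL')\big).$$

*Proof.* *Decomposition into bands.* For $0\le i\le i_*$, put

$$S_i=R_{2^iw_0},\qquad\Pi_i=\sum_{j=J}^{2J}\binom{2J}jS_i^j(I-S_i)^{2J-j}.$$

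The binomial theorem gives $\Pi_i=S_i^JA_i$ and $I-\Pi_i=(I-S_i)^JB_i$, where $A_i$ and $B_i$ are polynomials in $S_i$ of norm at most $8^J$. The stochastic matrix $Z_i=(I+S_{i+1})/2$ satisfies

$$S_{i+1}=S_iZ_i,\qquad I-S_{i+1}=2(I-S_i)Z_i.$$

All these matrices commute, so

$$\begin{aligned}\Pi_i-\Pi_{i+1}&=\Pi_i(I-\Pi_{i+1})-\Pi_{i+1}(I-\Pi_i)\\&=S_i^J(I-S_i)^JZ_i^J\,(2^JA_iB_{i+1}-A_{i+1}B_i).\end{aligned}$$

Apply the identity $I=(I-\Pi_0)+\sum_{i<i_*}(\Pi_i-\Pi_{i+1})+\Pi_{i_*}$ to $S_0^Jr$. This writes $R_{w_0}^Jr$ as a sum of

- $i_*+1$ *band terms* $R_w^J(I-R_w)^Jg$ with $w\ge w_0$, and
- one *final term* $R_w^Jg$ with $w\ge L'$.

In each term, $\|g\|\le256^J$. We approximate the orbit of each term $f$ within $2^{-J}$ and add the subspaces.

*Late times.* For a band term and $JT\le\ell\le L'$, we have $P^\ell f=\pm U^JP^{\ell-JT}g$, with $T$ and $U$ as in Lemma C.1. That lemma gives error $256^J\eta^J=2^{-J}$ in dimension $O(J(\sqrt n+n/w)\ln^2(enL'))$.

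*Early times.* Every term has the form $f=R_w^Jg'$ with $\|g'\|\le512^J$. By (8), $\|(P-I)^Jf\|\le(1024/w)^J$. Newton's formula reads

$$P^u=\sum_{j<J}\binom uj(P-I)^j+(P-I)^J\sum_{i=0}^{u-J}\binom{u-1-i}{J-1}P^i.$$

The coefficients in the last sum add up to $\binom uJ\le u^J$. For $0\le u\le w/2048$, the vector $P^{\ell+u}f$ is therefore within $2^{-J}$ of $\operatorname{span}\{P^\ell(P-I)^jf:j<J\}$.

The times $\ell<JT$ of a band term are covered by $O(J\sqrt n)$ such intervals. All times $\ell\le L'\le w$ of the final term are covered by $O(1)$ of them. Each interval adds at most $J$ dimensions, which proves the bound. ∎

### C.3 Proof of the Upper Bounds in Theorem 4.3

Put $L'=\min\{L,\lceil h\ln(4h/\epsilon)\rceil\}$. If $L'<L$, then $h\ge1/(1-\gamma)$, and every later iterate is within $he^{-L'/h}\le\epsilon/4$ of $v_{L'}$. It suffices to reach error $\epsilon/2$ for $\ell\le L'$.

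Sample-and-hold and the trivial bound $D^*\le n$ give $D^*\lesssim\Lambda\min\{n,h,h/\epsilon\}$. Theorem 4.2(a) and (5) give $B^*\lesssim n\Lambda^2\min\{n,h,(h/\epsilon)^{2/3}\}$. Only the last term of $\psi_\alpha$ remains.

Let $i_*=\lceil\log_2L'\rceil$. Choose $J=\lceil C_1\Lambda^2\rceil$, with an absolute constant $C_1$ so large that $\eta_0=(i_*+2)2^{-J}$ satisfies

$$(4\sqrt n)^{i_*+1}\eta_0\le\frac{\epsilon}{4L'}. \tag{10}$$

For $w\ge1$, put $x_j=P^jR_w^Jr$ and $u=(I-\gamma P)^{-1}(I-R_w^J)r$. Then

$$v_\ell=\sum_{j<\ell}\gamma^jx_j+(u-\gamma^\ell P^\ell u). \tag{11}$$

By (8), $I-R_w^J=w(I-P)\sum_{j=1}^JR_w^j$. The matrix

$$(I-\gamma P)^{-1}(I-P)=I-(1-\gamma)P(I-\gamma P)^{-1}$$

has norm at most $2$, so $\|u\|\le2Jw$. By Lemma C.2, all $x_j$ with $j\le L'$ lie within $\eta_0$ of a subspace $E$ with $\dim E\lesssim(\sqrt n+n/w)\Lambda^7$.

**Context dimension.** Take $w=\epsilon/(16J)$. If $w<1$, then $D^*\le n\le16Jn/\epsilon$ is already enough. Otherwise the second term of (11) has norm at most $\epsilon/4$, and the first is within $L'\eta_0\le\epsilon/4$ of $E$. This proves the upper bound in (a).

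**Bits.** Take $w=(n\epsilon^2)^{1/3}$, so that

$$n/w=(w/\epsilon)^2=(n/\epsilon)^{2/3}.$$

If $w<1$, then $n<(n/\epsilon)^{2/3}$ and (5) suffices. Otherwise, encode $(P^\ell u)_{\ell\le L'}$ with error $\epsilon/8$ by Lemma A.3. This costs $n(w/\epsilon)^2\Lambda^{O(1)}$ bits and recovers the second term of (11) within $\epsilon/4$.

For the first term, let the columns of $Y$ be an orthonormal basis of $E$. The entries of $x_0$, of $Y$, and of $P^{2^i}Y$ for $0\le i\le i_*$ lie in $[-1,1]$. Store each of them to accuracy $\eta_0/(3n^2)$. This takes $n(\sqrt n+n/w)\Lambda^{O(1)}$ bits.

The stored factors give matrices $W_i$ with $\|W_i-P^{2^i}YY^\top\|\le\eta_0$. We have $\|YY^\top\|\le\sqrt n$ and $\|x_j-YY^\top x_j\|\le\sqrt n\,\eta_0$. Therefore

$$\|W_i\|\le2\sqrt n,\qquad\|x_{j+2^i}-W_ix_j\|\le2\sqrt n\,\eta_0\qquad(j\le L').$$

To decode $x_j$, start from the stored $x_0$ and apply one $W_i$ for each nonzero binary digit of $j$. Each step turns an error $e$ into at most $2\sqrt n(e+\eta_0)$. The final error is thus at most $(4\sqrt n)^{i_*+1}\eta_0$. By (10), the first term of (11) is recovered within $\epsilon/4$. This proves the upper bound in (b). ∎

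## Appendix D. Scope and Limitations

**Computational model.** The results count retained information, in the encoder–decoder model used for the memory laws of Zhao et al. The predictor (3) is a softmax head, but we do not compile the whole code into a fixed attention network, as they do for their exact context. Decoding reconstructs earlier iterates, so we claim no saving in peak memory or time.

**What is optimal.** All bounds are worst-case over tabular models with $\gamma\ge\frac12$, and the constants are not optimized. They do not replace the exact local count $nk+k$ of Zhao et al. at $\epsilon=0$. When $n<m^5$ and $\epsilon>1/h$, bit memory is determined only up to logarithmic factors. In that regime $M_n^*$ is also determined up to logarithmic factors, except when $\sqrt n+(n/\epsilon)^{2/3}$ is the smallest term of $\psi_{2/3}$. In that case we have no register upper bound matching our lower bound.
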